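# Competing with Bayes Experts under Symmetric Errors: A Constant Factor for Unimodal Laws, and log *p* in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster and Stine showed that one predictive density for $p$ normal means has divergence within a constant factor, plus a constant, of that of the best Bayes expert with a symmetric unimodal prior. We determine how far this extends when the errors are independent with a known symmetric density. It holds for every unimodal such density, with both constants equal to 29 and with no condition on tails or smoothness. It fails for an arbitrarily small contamination of the normal law. In our example every predictive density loses a factor of order $\log p$, even if it is allowed an additive term $p^{1/4}$. No symmetric error density is worse, because each has a spike-and-slab mixture that loses at most this order. Finally, for every symmetric error density, a scalar capacity determines up to absolute constants the factor needed in dimensions up to $p$.

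**Keywords and phrases:** capacity, contamination, divergence, oracle inequality, risk inflation, unimodality.

## 1. Introduction

Suppose that we observe $p$ unknown coefficients with error,

$$Y_j=\beta_j+Z_j,\qquad Z_j\overset{\text{iid}}{\sim}f,\qquad j=1,\dots,p, \tag{1}$$

where the density $f$ is known. When $f$ is the standard normal density $\phi$, this is the canonical form of an orthogonal regression. The squared error of thresholding then comes within a factor of order $\log p$ of that of an oracle who knows which coefficients to keep, and this order cannot be reduced [8, 10].

Foster and Stine [11] removed the logarithm by changing the contest. They measured risk by divergence, and they replaced the oracle by a *Bayes expert*, who is given the symmetric unimodal prior best suited to $\beta$. Their PolyShrink density mixes products of the marginals $(1-\epsilon)\phi+\epsilon\psi$, with $\psi$ Cauchy, over a grid of values of $\epsilon$. Its risk is at most $\omega_0$ plus $\omega_1$ times that of the best expert, with constants that do not depend on $p$.

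Their proof relies on the normal likelihood ratio and on normal tails. It leaves open whether the logarithm disappears because the experts are weak or because the errors are normal. Table 1 summarizes our answer.

**Table 1.** *The best competitive factor $\Omega_p$, defined in (3), for known symmetric error densities.*

| Error density | Factor | Source |
|---|---|---|
| Normal | bounded in $p$ | [11] |
| Any symmetric unimodal density | at most 29 | Theorem 3 |
| A fixed, arbitrarily small contamination of the normal | of order $\log p$ for large $p$ | Theorems 1 and 2 |
| Any symmetric density | at most of order $\log p$ | Theorem 2 |

The example in the third row works as follows. The contaminating density has structure at many scales. At scale $k$, a little of its mass sits on a set $A_k$, interleaved with an empty twin $B_k$. A suitable tiny shift moves that mass into $B_k$ and leaves the rest of the density almost unchanged. An expert who knows $k$ prepares for this by blurring $f$ at scale $k$, at a cost proportional to the mass moved.

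If that mass is of order $1/p$, the expert's total risk is bounded. Yet with constant probability an observation falls in $B_k$ and identifies $k$ among polynomially many candidates. A statistician who does not know $k$ pays order $\log p$ for this information.

Section 2 states the theorems, and Section 3 relates them to other work. Section 4 builds the example. Section 5 constructs the scalar densities behind the upper bounds, and Section 6 combines them across coordinates. Five supporting lemmas are proved in the appendix.

## 2. Competitive Analysis under a Known Error Law

Write $f_\mu(y)=f(y-\mu)$, and let $P_\beta$ be the joint density of $Y$ in (1). A procedure is a density $g$ on $\mathbb R^p$, which may depend on $f$ and $p$. Its *divergence risk* is

$$R(\beta,g)=D(P_\beta\,\|\,g)=\int P_\beta\log (P_\beta/g).$$

Let $U_a$ be the uniform law on $[-a,a]$, with $U_0$ the point mass at zero. By Khinchine's theorem [7], the class $\mathcal M$ of symmetric unimodal priors consists of the mixtures of the $U_a$. The expert with prior $\pi\in\mathcal M$ predicts each coordinate with the density $f*\pi$. Set

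$$d_\pi(\mu)=D(f_\mu\,\|\,f*\pi),\qquad R^*(\beta)=\inf_{\pi\in\mathcal M}\sum_{j=1}^p d_\pi(\beta_j).$$

For $f=\phi$, Theorem 2 of [11] provides a $g$ for which

$$(\forall\beta)\qquad R(\beta,g)\le\omega_0+\omega_1R^*(\beta). \tag{2}$$

We measure the best bound of this form by

$$\Omega_p(f)=\inf_g\ \sup_{\beta:\,R^*(\beta)<\infty}\frac{R(\beta,g)}{1+R^*(\beta)}. \tag{3}$$

Throughout, symmetric means symmetric about zero. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Theorem 1.**

*(a) There is a symmetric density $\kappa$ on $[-1,1]$, with $D(\kappa\,\|\,\phi)<\infty$, that has the following property. Let $0<\eta\le1/2$, $f=(1-\eta)\phi+\eta\kappa$ and $p\ge p_0(\eta)$. For every integer $1\le m\le p^{1/4}$ and every density $g$, some $\beta$ satisfies*

$$R^*(\beta)\le m,\qquad R(\beta,g)\ge c\,m\log p .$$

*(b) For each $p$ there is a symmetric density $f$, depending on $p$, such that for every integer $1\le m\le cp$ and every density $g$, some $\beta$ satisfies*

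$$R^*(\beta)\le m,\qquad R(\beta,g)\ge c\,m\log(p/m).$$

In part (a), both $D(f\,\|\,\phi)$ and $D(\phi\,\|\,f)$ are $O(\eta)$. Even so, taking $m=\lfloor p^{1/4}\rfloor$ shows that (2) with $\omega_0\le p^{1/4}$ requires $\omega_1\ge c\log p-2$. The next theorem matches both parts over their whole ranges of $m$.

**Theorem 2.** *For every symmetric density $f$ and every $p$, there is a density $g$ such that, whenever $R^*(\beta)<\infty$,*

$$R(\beta,g)\le C\,\bigl(1+R^*(\beta)\bigr)\log\Bigl(e+\frac{p}{1+R^*(\beta)}\Bigr).$$

This $g$ has the form of PolyShrink, with $f$ as the spike and a slab built from $f$. Unimodality of the errors removes the logarithm.

**Theorem 3.** *For every symmetric unimodal density $f$ and every $p$, there is a density $g$ such that*

$$(\forall\beta)\qquad R(\beta,g)\le 29+29\,R^*(\beta).$$

The theorem covers Laplace, Cauchy and uniform errors, as well as unbounded densities.

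Our last result describes the factor for each symmetric $f$. Define

$$r(\mu)=\inf_{\pi\in\mathcal M}d_\pi(\mu),\qquad \operatorname{Cap}(t)=\inf_b\ \sup_{\mu:\,r(\mu)\le t}D(f_\mu\,\|\,b),\qquad \Lambda_p=\sup_{t\ge1/p}\frac{\operatorname{Cap}(t)}t ,$$

where $b$ ranges over densities on $\mathbb R$. By the minimax theorem for divergence [13], $\operatorname{Cap}(t)$ is the capacity of one use of the channel $\mu\mapsto\mu+Z$, with inputs restricted to $\{r\le t\}$. We use only its definition.

**Theorem 4.** *For every symmetric density $f$ and every $p$,*

$$c\,(1+\Lambda_p)\le 1+\max_{n\le p}\Omega_n(f)\le C\,(1+\Lambda_p).$$

*Hence (2) is attainable with constants independent of $p$ if and only if $\sup_{t>0}\operatorname{Cap}(t)/t<\infty$.*

These results concern divergence in the sequence model (1), and make no claim about squared error. We have not optimized the constants, and we do not know whether the upper bounds need the symmetry of $f$.

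## 3. Connections

The closest work is [11], from which we take the benchmark and the plan of mixing product densities over one tuning constant. The proof there gives a multiplier in the thousands for normal errors, although the accompanying numerical work suggests a far smaller one. Bounds that are linear in the loss of the best monotone model go back to Elias [9] and to Foster, Stine and Wyner [12], who code integers observed without noise. Hore, Wang and Ramdas [14] compete under log-loss with bounded monotone densities on $[0,1]$, with regret that grows with the sample size.

Most of the empirical Bayes literature on (1) concerns estimation with normal errors [3, 15, 16]. Pensky [18] and Comminges et al. [4] obtain rates of convergence for other errors, in the worst case over a parameter class. In [4] the tails of the errors govern the rates. Here tails do not decide the matter: Theorem 3 allows any tails, and the density in Theorem 1(a) has normal ones. We know of no earlier version of (2), or counterexample to it, for non-normal errors.

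Compton et al. [5] estimate mixtures of finitely many arbitrary densities in divergence, by localizing in Hellinger distance and then controlling density ratios. We divide the problem in the same way. Their bounds grow with the size of the dictionary, whereas our dictionary $\{f*U_a\}$ is infinite.

Several of our tools are classical.

- Lemma 6 is a variant of an inequality of Birgé and Massart [2].
- Lemma 8 extends Lemma 4 of [11] by the level-set argument of Anderson [1].
- The overlap argument in Lemma 9 is familiar from zero–two laws for Markov operators.
- Lemma 10 combines the Calderón–Zygmund selection of dyadic intervals and a maximal inequality [19] with the stopping argument of Lenglart [17].
- The averaging of predictive densities in Section 6 is Barron's device, as used in [20].

## 4. Lower Bounds for a Contaminated Normal Law

Put $\ell_0=1$ and $\ell_k=\ell_{k-1}/2^{k+3}$. Expand $x\in[0,1)$ as $x=\sum_{k\ge1}x_k\ell_k$, with digits $0\le x_k<2^{k+3}$. Fixing the first $k$ digits gives a *cell of level $k$*, which is an interval of length $\ell_k$. Define

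$$A_k=\{x_1,\dots,x_{k-1}\text{ even},\ x_k\equiv1 \bmod 4\},\qquad B_k=\{x_1,\dots,x_{k-1}\text{ even},\ x_k\equiv3 \bmod 4\}.$$

All of these sets are disjoint, and $|A_k|=|B_k|=2^{-k-1}$. Given probabilities $q_1,q_2,\dots$ that sum to one, let $Q_k=\sum_{j>k}q_j$ and

$$v=\sum_kq_k2^{k+1}1_{A_k},\qquad \kappa(x)=\frac{v(x)+v(-x)}2,\qquad f=(1-\eta)\phi+\eta\kappa,$$

where $0<\eta\le1/2$. Assume that for some integer $N\ge1$ and some $q>0$,

$$\sum_kkq_k\le3N,\qquad Q_N\le4Q_{2N},\qquad q\le q_k\le8q\quad(N<k\le2N). \tag{4}$$

For a set of levels $S\subset\{N+1,\dots,2N\}$, define the shift $\mu_S=\sum_{k\in S}2\ell_k$. It is at most $3\ell_{N+1}$.

Call $x$ *safe* if $4\le x_k<2^{k+3}-4$ for all $N<k\le2N$. For safe $x$, adding $\pm\mu_S$ changes each digit indexed by $S$ by $\pm2$ and causes no carry. Consequently, for safe $x\in A_j$,

$$x\pm\mu_S\in B_j\ \text{ if } j\in S,\qquad x\pm\mu_S\in A_j\ \text{ if } j\notin S. \tag{5}$$

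Under the uniform law on $A_j$, each digit is uniform on a union of residue classes modulo 4. Digit $k$ therefore violates safety with probability $2^{-k}$. So the unsafe fraction of each $A_j$ is at most $\tau=2^{-N}$.

We first show that an expert who knows $S$ has small divergence.

**Lemma 1.** *Assume (4) and $|S|=m\le N/512$. Then some $\pi\in\mathcal M$ has*

$$d_\pi(\mu_S)\le512\,\eta qm+CN2^{-N}.$$

*Proof.* Write $\mu=\mu_S$, and take

$$\pi=(1-W)U_0+\sum_{k\in S}w_kU_{2\ell_k},\qquad w_k=\frac{8q_k}{Q_k},\qquad W=\sum_{k\in S}w_k .$$

By (4), $W\le256qm/Q_N$. Since $Q_N\ge Nq$, this is at most $1/2$. We compare $(v*\pi)(y)$ with $v(x)$ for safe $x\in A_j$ and $y=x\pm\mu$.

*Case A: $j\le N$.* Digit $N+1$ of $y$ lies between $2$ and $2^{N+4}-3$. So the interval $[y-2\ell_{N+1},y+2\ell_{N+1}]$ lies in the cell of level $N$ that contains $x$. The density $v$ is constant on this cell, and $(v*\pi)(y)=v(x)$.

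*Case B: $j\in S$.* Here $y\in B_j$. The cell of level $j$ immediately to the left of the one containing $y$ has all $j$ digits even. There are $2^{-j}/\ell_j$ such cells, and they share the mass $Q_j$ equally. This cell lies in $[y-2\ell_j,y]$, so

$$(v*\pi)(y)\ge w_j\,\frac{Q_j2^j\ell_j}{4\ell_j}=q_j2^{j+1}=v(x).$$

*Case C: $j>N$ and $j\notin S$.* By (5), $(v*\pi)(y)\ge(1-W)v(y)=(1-W)v(x)$.

Now split $f_\mu$ into four parts: its normal part, the safe parts of the two shifted copies of $v$, and the unsafe remainder. Pair these, in order, with the terms of

$$(f*\pi)(y)=(1-\tau)(1-\eta)(\phi*\pi)(y)+\tfrac\eta2(v*\pi)(y)+\tfrac\eta2(v*\pi)(-y)+\tau(1-\eta)(\phi*\pi)(y).$$

By the log-sum inequality [6], $d_\pi(\mu)$ is at most the sum of $\int a\log(a/b)$ over the four pairs $(a,b)$.

The normal pair contributes at most

$$D(\phi_\mu\,\|\,\phi*\pi)-\log(1-\tau)\le\tfrac12(5\ell_{N+1})^2+2\tau\le3\tau,$$

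by convexity, because $\pi$ is supported in $[-2\ell_{N+1},2\ell_{N+1}]$. By Cases A–C, the two safe pairs together contribute at most

$$\eta Q_N\log\frac1{1-W}\le2\eta Q_NW\le512\,\eta qm.$$

The unsafe mass that comes from $A_j$ is at most $\tau q_j$ and has density at most $2^j$. It lies in $[-2,2]$, where the fourth term is at least $c\tau$. These pieces have disjoint supports, so the last pair contributes at most $\tau\sum_jq_j(j+N+C)\le CN\tau$. □

The data, however, reveal a constant fraction of $S$ on average.

**Lemma 2.** *Assume (4), that $2^{-11}\le p\eta q\le2^{-10}$, and that $pN2^{-N}$ is below a sufficiently small absolute constant. For every integer $1\le m\le N/512$ and every density $g$, some $\beta$ satisfies*

$$R^*(\beta)\le m,\qquad R(\beta,g)\ge m\bigl(2^{-14}\log\lfloor N/m\rfloor-\log2\bigr).$$

*Proof.* Take $m$ disjoint groups of $\lfloor N/m\rfloor$ levels from $\{N+1,\dots,2N\}$. Draw $k_i$ uniformly from group $i$, independently over $i$. Put $S=\{k_1,\dots,k_m\}$ and $\beta_S=(\mu_S,\dots,\mu_S)$. By Lemma 1,

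$$R^*(\beta_S)\le m/2+CpN2^{-N}\le m .$$

Estimate $k_i$ by the least $k$ in its group for which $B_k$ contains an observation, and arbitrarily if there is none. By (5), each observation falls in $B_{k_i}$ with probability at least $\frac\eta2q(1-\tau)\ge\eta q/4$.

Safe mass never reaches a set $B_k$ with $k\notin S$. For the positive copy of $v$ this is (5), and safe points of the reflected copy remain negative after the shift. The sets $B_k$ with $k>N$ have total length below $\tau$. Counting normal and unsafe mass, an observation falls in some $B_k$ with $k>N$ and $k\notin S$ with probability at most $2\tau$. So the estimate of $k_i$ is correct with probability at least

$$1-e^{-p\eta q/4}-2p\tau\ge2^{-14}.$$

The average of $R(\beta_S,g)$ over $S$ is at least the mutual information $I(S;Y)$. Independence of the $k_i$ gives $I(S;Y)\ge\sum_iI(k_i;Y)$. Fano's inequality [6] bounds each term below by $2^{-14}\log\lfloor N/m\rfloor-\log2$. □

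**Proof of Theorem 1.** For (a), take $q_k=k^{-2}-(k+1)^{-2}$, so that $Q_k=(k+1)^{-2}$ and $\sum_kkq_k<2$. Since $v\le2^{k+1}$ on $A_k$, we have $D(\kappa\,\|\,\phi)<\infty$. Condition (4) holds for every $N$ with $q=2(2N+1)^{-3}$.

Choose the least $N$ with $p\eta q\le2^{-10}$. Then $N\ge(\eta p)^{1/3}$. For large $p$, the hypotheses of Lemma 2 hold for all $m\le p^{1/4}$, and $\lfloor N/m\rfloor\ge p^{1/13}$. This proves (a).

For (b), take $\eta=1/2$ and $N=256p$. Put $q_k=q=1/(2N)$ for $N<k\le2N$ and $q_{2N+1}=1/2$. Then (4) holds and $p\eta q=2^{-10}$. If $1\le m\le cp$ with $c$ small enough, Lemma 2 applies and gives $R(\beta,g)\ge2^{-15}m\log(p/m)$. □

*Remark.* The density $\kappa$ in (a) is unbounded and irregular. In (b), however, $f$ can be made smooth by convolving it with a sufficiently narrow normal density. By data processing this does not increase $d_\pi$, and it changes the probability of a correct estimate in Lemma 2 by an arbitrarily small amount. After rescaling, each error is then standard normal plus an independent effect with known law.

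## 5. The Mixture Marginals

Let $H^2(u,g)=\int(\sqrt u-\sqrt g)^2$ and $\Delta(x,y)=x\log(x/y)-x+y\ge0$. For densities $u$ and $g$,

$$H^2(u,g)\le D(u\,\|\,g)=\int\Delta(u,g),\qquad u\bigl(\log(u/g)-1\bigr)_+\le\Delta(u,g). \tag{6}$$

Lemmas 6 and 7 in the appendix give two ways to return from Hellinger distance to divergence. For $L\ge0$,

$$D(u\,\|\,g)\le(2+L)H^2(u,g)+\int u\bigl(\log(u/g)-L\bigr)_+ . \tag{7}$$

If $b$ is a density and $g\ge\lambda b$ with $\lambda>0$, then

$$D(u\,\|\,g)\le2D(u\,\|\,b)+(1+\lambda^{-1/2})^2H^2(b,g). \tag{8}$$

We also need two facts about the experts. The first, Lemma 9, says that an expert can be close to $f_\mu$ only if both are close to $f$. For symmetric $f$, all $\pi\in\mathcal M$ and all $\mu$,

$$\max\{H^2(f,f_\mu),\,H^2(f,f*\pi)\}\le K\,d_\pi(\mu),\qquad K=625. \tag{9}$$

The second, Lemma 10, supplies a replacement for the Cauchy slab. For every density $f$ there is a density $\psi$ such that, for all $\mu$ and all integers $s\ge5$,

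$$\int f_\mu\bigl(\log(f_\mu/\psi)-7s\log2\bigr)_+\le7r(\mu)+80\cdot2^{-s}. \tag{10}$$

We now construct one family of marginals for each upper bound.

**Lemma 3.** *Let $f$ be symmetric, let $s\ge5$ be an integer, and put $g_s=(1-2^{-s})f+2^{-s}\psi$. Then for all $\mu$,*

$$D(f_\mu\,\|\,g_s)\le Cs\,\bigl(r(\mu)+2^{-s}\bigr).$$

*Proof.* Convexity and (9) give $H^2(f_\mu,g_s)\le Kr(\mu)+2\cdot2^{-s}$. Apply (7) with $L=8s\log2$. Since $g_s\ge2^{-s}\psi$, the integral in (7) is bounded by (10). □

Taking $s=5$ shows that, for symmetric $f$,

$$\operatorname{Cap}(t)\le C(1+t). \tag{11}$$

In particular, $\Lambda_p$ is finite.

For unimodal errors we mix the experts that reach farthest at each level of risk.

**Lemma 4.** *Let $f$ be symmetric and unimodal, and let $\epsilon>0$. There is a density $g_\epsilon$ such that, for all $\mu$ and all $\pi\in\mathcal M$ with $d_\pi(0)\le\epsilon$,*

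$$D(f_\mu\,\|\,g_\epsilon)\le28\max\{\epsilon,d_\pi(\mu)\}.$$

*Proof.* For $i\ge1$, let $\Theta_i$ be the set of $\mu$ for which some $\pi\in\mathcal M$ has $d_\pi(0)\le\epsilon$ and $d_\pi(\mu)\le2^i\epsilon$. It contains zero. Choose $\mu_n\in\Theta_i$, with corresponding priors $\pi_n$, so that every $\mu\in\Theta_i$ has $|\mu|\le|\mu_n|$ for all large $n$. Lemma 8 shows that $d_{\pi_n}$ is nondecreasing in $|\mu|$. So each $\mu\in\Theta_i$ has $d_{\pi_n}(\mu)\le2^i\epsilon$ for large $n$.

Take a weak subsequential limit of the laws $f*\pi_n$ on the compact space $[-\infty,\infty]$. Divergence is lower semicontinuous, so the bounds pass to the limit. Keeping only the absolutely continuous part of the limit and normalizing it cannot increase these divergences. We obtain a density $b_i$ with

$$D(f\,\|\,b_i)\le\epsilon,\qquad D(f_\mu\,\|\,b_i)\le2^i\epsilon\quad(\mu\in\Theta_i).$$

Put $g_\epsilon=\sum_{i\ge1}2^{-i}b_i$. By convexity $H^2(f,g_\epsilon)\le\epsilon$, and so $H^2(b_i,g_\epsilon)\le4\epsilon$.

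Given $\pi$ as in the statement and $\mu$ with $d_\pi(\mu)<\infty$, take the least $i\ge1$ with $t=2^i\epsilon\ge d_\pi(\mu)$. Then $\mu\in\Theta_i$ and $t\le2\max\{\epsilon,d_\pi(\mu)\}$. By (8),

$$D(f_\mu\,\|\,g_\epsilon)\le2t+4\epsilon(1+2^{i/2})^2=t\bigl(2+4(1+2^{-i/2})^2\bigr)\le14t.\qquad\square$$

*Remark.* Replacing $\phi$ by $f$ in PolyShrink would not prove Theorem 3. Let $f$ be uniform on $[-1,1]$, and let every $\beta_j=1/p$. The expert $U_{2/p}$ has bounded total risk. With probability at least $1/4$, one observation lies in $(1,1+1/p]$ and all the others lie in $[-1,1]$. A product with Cauchy weight $\epsilon$ gives this event probability at most $C\epsilon(1-c\epsilon)^{p-1}\le C/p$. Every mixture of such products therefore has risk at least $\frac14\log p-C$.

The third family uses the densities that define the capacity.

**Lemma 5.** *Let $f$ be symmetric, and let $\epsilon\ge1/p$. There is a density $g_\epsilon$ such that, for all $\mu$ and all $\pi\in\mathcal M$ with $H^2(f,f*\pi)\le K\epsilon$,*

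$$D(f_\mu\,\|\,g_\epsilon)\le C(1+\Lambda_p)\bigl(\epsilon+d_\pi(\mu)\bigr).$$

*Proof.* Put $A=1+\Lambda_p$. For $i\ge0$, choose a density $b_i$ with $D(f_\mu\,\|\,b_i)\le A2^i\epsilon$ whenever $r(\mu)\le2^i\epsilon$. Define

$$g_\epsilon=\tfrac12f+\tfrac38\sum_{i\ge0}4^{-i}b_i .$$

Since $r(0)=0$, convexity gives $H^2(f,g_\epsilon)\le A\epsilon$.

Write $u=f_\mu$, $h=f*\pi$ and $d=d_\pi(\mu)$, which we may assume finite. Take the least $i\ge0$ with $t=2^i\epsilon\ge d$, so that $t\le\epsilon+2d$. By (9), $H^2(u,g_\epsilon)\le2Kd+2A\epsilon$. It remains to bound the integrand of (7), which we use with $L=4$.

Where $h\le4f$, we have $g_\epsilon\ge h/8$, and the integrand is at most $\Delta(u,h)$ by (6).

Where $h>4f$, we use $g_\epsilon\ge\frac384^{-i}b_i$. The integrand is then at most

$$\Delta(u,b_i)+2u\log2^i\le\Delta(u,b_i)+2\Delta(u,h)+2^{i+1}h,$$

the inequality following from $\Delta(u,2^ih)\ge0$. On this set $h\le4(\sqrt h-\sqrt f)^2$, so $h$ gives it mass at most $4K\epsilon$.

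The whole integral is thus at most $At+2d+8Kt$, and (7) completes the proof. □

## 6. Proofs of Theorems 2, 3 and 4

Each upper bound uses the fact that $g\ge w\,b^{\otimes p}$ implies

$$R(\beta,g)\le\log(1/w)+\sum_jD(f_{\beta_j}\,\|\,b). \tag{12}$$

**Proof of Theorem 2.** Let $J=\lceil\log_2p\rceil$. With the marginals of Lemma 3, let $g$ be the normalization of the sub-density

$$\sum_{i=0}^J2^{-i-1}g_{J+5-i}^{\otimes p}.$$

Write $R^*=R^*(\beta)$, and take $i=\min\{J,\lfloor\log_2(1+R^*)\rfloor\}$ and $s=J+5-i$. Then

$$i+1\le1+R^*,\qquad p2^{-s}\le1+R^*,\qquad s\le7+\Bigl(\log_2\frac p{1+R^*}\Bigr)_+ .$$

Since $\sum_jr(\beta_j)\le R^*$, the theorem follows from (12) and Lemma 3. □

**Proof of Theorem 3.** With the marginals of Lemma 4, put $g=\sum_{m\ge1}2^{-m}g_{m/p}^{\otimes p}$. Let $\pi\in\mathcal M$ have finite risk $R=\sum_jd_\pi(\beta_j)$, and take $m=\lfloor p\,d_\pi(0)\rfloor+1$.

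Lemma 8 gives $d_\pi(0)\le d_\pi(\beta_j)$ for each $j$. Hence $m\le R+1$ and $d_\pi(0)\le m/p\le d_\pi(\beta_j)+1/p$. By (12),

$$R(\beta,g)\le m\log2+28(R+1)\le29(R+1).$$

Now take the infimum over $\pi$. □

**Proof of Theorem 4.** *Upper bound.* Fix $n\le p$. With the marginals of Lemma 5, put $g=\sum_{m\ge1}2^{-m}g_{m/n}^{\otimes n}$. Let $\pi$ have finite risk $R$ at $\beta\in\mathbb R^n$, and take $m=\lfloor R\rfloor+1$. By (9),

$$H^2(f,f*\pi)\le K\min_jd_\pi(\beta_j)\le Km/n.$$

Lemma 5 and (12) give $R(\beta,g)\le C(1+\Lambda_p)(1+R)$.

*Lower bound.* Let $n\ge K$ and $\omega=1+\Omega_n(f)$. Choose a density $g$ on $\mathbb R^n$ with $R(\beta,g)\le\omega(1+R^*(\beta))$ for all $\beta$. For $y\in\mathbb R^n$, average its successive conditional densities:

$$\bar g_y=\frac1n\sum_{i=1}^ng_i(\,\cdot\mid y_1,\dots,y_{i-1}).$$

Put $P_0=f^{\otimes n}$ and $b=\int\bar g_y\,P_0(y)\,dy$. We show that $b$ predicts well at every $\mu$ with $r(\mu)\le1/n$.

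Fix such a $\mu$, and let $P=f_\mu^{\otimes n}$. We have $R^*(\mu,\dots,\mu)\le1$ and $R^*(0)=0$. The chain rule and convexity give

$$\int D(f_\mu\,\|\,\bar g_y)\,P(y)\,dy\le\frac{2\omega}n,\qquad \int D(f\,\|\,\bar g_y)\,P_0(y)\,dy\le\frac\omega n .$$

Let $\rho=\min(P,P_0)$ and $\lambda=\int\rho$. By Cauchy–Schwarz and (9),

$$\lambda\ge\frac12\Bigl(\int\sqrt{PP_0}\Bigr)^2\ge\frac12\Bigl(1-\frac K{2n}\Bigr)^{2n}\ge\frac12\,4^{-K}.$$

The density $b'=\lambda^{-1}\int\bar g_y\,\rho(y)\,dy$ satisfies $b\ge\lambda b'$. By convexity,

$$D(f_\mu\,\|\,b')\le\frac{2\omega}{\lambda n},\qquad D(f\,\|\,b')\le\frac{\omega}{\lambda n},\qquad D(f\,\|\,b)\le\frac\omega n .$$

Thus $H^2(b',b)\le4\omega/(\lambda n)$, and (8) yields $D(f_\mu\,\|\,b)\le C\omega/n$. Since $b$ does not depend on $\mu$,

$$\operatorname{Cap}(1/n)\le C\bigl(1+\Omega_n(f)\bigr)/n.$$

For $1/p\le t<1/K$, apply this with $n=\lfloor1/t\rfloor\le p$, using $t\le1/n\le2t$ and the monotonicity of $\operatorname{Cap}$. For $t\ge1/K$, use (11). □

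## Appendix: Proofs

The first part collects three inequalities for the divergence. The second proves (9), and the third constructs the slab.

### A.1. Preliminaries

**Lemma 6.** *Inequality (7) holds for all densities $u,g$ and all $L\ge0$.*

*Proof.* We claim that

$$\Delta(x,y)\le\bigl(2+(\log(x/y))_+\bigr)(\sqrt x-\sqrt y)^2.$$

By homogeneity, take $y=1$ and $x=s^2$. The right side minus the left is $3s^2-4s+1-2s^2\log s$ for $s\le1$, and $3s^2-4s+1-2(2s-1)\log s$ for $s\ge1$. Both expressions vanish with their first derivatives at $s=1$. Their second derivatives, $-4\log s$ and $6-4/s-2/s^2$, are nonnegative on the respective ranges. This proves the claim.

Now use $(\log(x/y))_+\le L+(\log(x/y)-L)_+$, note that $(\sqrt x-\sqrt y)^2\le x$ when $x\ge y$, and integrate. □

**Lemma 7.** *Inequality (8) holds for all densities $u,b,g$ with $g\ge\lambda b$ and $\lambda>0$.*

*Proof.* Assume $D(u\,\|\,b)<\infty$. Since $\log x\le x-1$,

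$$D(u\,\|\,g)-2D(u\,\|\,b)=\int u\log\frac{b^2}{ug}\le\int\frac{b^2}g-1=\int(\sqrt b-\sqrt g)^2\bigl(1+\sqrt{b/g}\bigr)^2 .$$

Finally, $b/g\le1/\lambda$. □

**Lemma 8.** *If $f$ is symmetric and unimodal and $\pi\in\mathcal M$, then $d_\pi(\mu)$ is a nondecreasing function of $|\mu|$.*

*Proof.* The density $h=f*\pi$ is a mixture of the trapezoids $U_a*U_{a'}$, so it is symmetric and unimodal. Direct integration shows that

$$\Delta(x,y)=\iint_{s,t>0}\bigl(1\{y\le t<s<x\}+1\{x\le s<t<y\}\bigr)\frac{ds\,dt}t .$$

By Tonelli's theorem,

$$d_\pi(\mu)=\iint_{t<s}\bigl|\{f_\mu>s\}\setminus\{h>t\}\bigr|\frac{ds\,dt}t+\iint_{s<t}\bigl|\{h>t\}\setminus\{f_\mu>s\}\bigr|\frac{ds\,dt}t .$$

The level sets are bounded intervals centered at $\mu$ and at $0$, with lengths that do not depend on $\mu$. The measure of each difference is therefore nondecreasing in $|\mu|$. □

### A.2. Reflection

**Lemma 9.** *Let $f$ be symmetric, $\pi\in\mathcal M$ and $\delta=H(f_\mu,f*\pi)$. Then $H(f,f_\mu)\le24\delta$ and $H(f,f*\pi)\le25\delta$. In particular, (9) holds.*

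*Proof.* We use two standard consequences of the convexity and homogeneity of $H^2$. It is subadditive over sums of pairs of nonnegative functions. Also, convolving both arguments with a measure of mass $w$ multiplies it by at most $w$.

Write $u=f_\mu$ and $\pi_2=\pi*\pi$. Translation and reflection give $H(f,u*\pi)=H(f_{-\mu},f*\pi)=\delta$. Hence

$$H(f,f*\pi_2)\le H(f,u*\pi)+H(u*\pi,f*\pi_2)\le2\delta,$$

and likewise $H(u,u*\pi_2)\le2\delta$. Set

$$f'=\tfrac12(u*\pi+f*\pi_2),\qquad u'=\tfrac12(f*\pi+u*\pi_2).$$

By convexity, both $H^2(f,f')$ and $H^2(u,u')$ are at most $5\delta^2/2$.

Next we show that $\pi$ and $\pi_2$ overlap. Write $\pi=\int U_a\,dM(a)$. Since $U_a*U_{a'}\ge\frac12U_a$ for $a'\le a$, the measure $\frac12\int M[0,a]\,U_a\,dM(a)$ lies below both $\pi$ and $\pi_2$. Its mass is at least $1/4$. Scale it to a measure $\nu$ of mass exactly $1/4$. Then

$$\begin{aligned}
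2f'&=(f+u)*\nu+u*(\pi-\nu)+f*(\pi_2-\nu),\\
2u'&=(f+u)*\nu+f*(\pi-\nu)+u*(\pi_2-\nu).
\end{aligned}$$

The first terms agree, so $H^2(f',u')\le\frac34H^2(f,u)$. The triangle inequality gives

$$H(f,u)\le\sqrt{10}\,\delta+\tfrac{\sqrt3}2H(f,u).$$

Thus $H(f,u)\le24\delta$, and so $H(f,f*\pi)\le25\delta$. Since $\delta^2\le d_\pi(\mu)$, (9) follows. □

### A.3. A Slab for Every Error Density

The slab blurs $f$ at a random scale, namely the largest scale at which a level set of $f$ looks dense around a typical error. Symmetry is not needed here.

**Lemma 10.** *For every density $f$ there is a prior $\bar\pi\in\mathcal M$ such that $\psi=f*\bar\pi$ has the following property. For all $\pi\in\mathcal M$, all $\mu$ and all integers $s\ge1$, with $Y\sim f_\mu$,*

$$\Pr\{\psi(Y)<2^{-7s}f_\mu(Y)\}\le\Pr\{(f*\pi)(Y)<2^{2-s}f_\mu(Y)\}+8\cdot2^{-s}. \tag{13}$$

*Moreover, (10) holds.*

*Proof.* **Construction.** Fix $s$ and put $\theta=2^{-s}$. Let $(Z,V)$ be uniform on $\{(z,x):0<x<f(z)\}$, and let $E_x=\{f>x\}$. Then $Z\sim f$, the ratio $V/f(Z)$ is uniform on $(0,1)$, and given $V$ the point $Z$ is uniform on $E_V$.

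Call a dyadic interval $I$ *$x$-dense* if $|I\cap E_x|>\theta^2|I|$. By Lebesgue's density theorem and the bound $|E_x|\le1/x$, the point $Z$ almost surely lies in a largest $V$-dense dyadic interval $I$. Let $2^T$ be its length. Maximal $V$-dense intervals are disjoint, so given $(V,I)$ the point $Z$ is uniform on $I\cap E_V$.

Write $h_k=f*U_{2^k}$ for $k\in\mathbb Z$, and $h_{-\infty}=f$. Put $\bar w_k=\Pr\{T=k\}$, with $\bar w_{-\infty}=0$. These weights depend only on $f$ and $s$. Define

$$\psi_s=\sum_{k\in\mathbb Z}\bar w_kh_{k+1},\qquad \psi=\sum_{s\ge1}2^{-s}\psi_s .$$

Then $\psi=f*\bar\pi$ for a prior $\bar\pi\in\mathcal M$.

Now fix $\pi$ and $\mu$, and let $Y=Z+\mu$. Rounding the half-widths in the mixture for $\pi$ up to powers of two gives probabilities $w_k$, $k\in\mathbb Z\cup\{-\infty\}$, with

$$f*\pi\le2\sum_kw_kh_k .$$

We treat the terms with $k>T$ and $k\le T$ separately.

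**Step 1: coarse scales contribute little.** For $k\in\mathbb Z$, let $F_k$ be the union of the sets $J\cap E_x$, over dyadic intervals $J$ of length $2^k$ and heights $x$ at which $J$ is not $x$-dense. The sets $E_x$ are nested, so $|F_k\cap J|\le\theta^2|J|$ for each such $J$.

An interval of length $2^{k+1}$ meets at most three of these intervals. Hence $U_{2^k}$, and therefore $h_k$, gives mass at most $\frac32\theta^2$ to every translate of $F_k$. Since $T<k$ implies $Z\in F_k$,

$$\mathbb E\sum_{k>T}\frac{w_kh_k(Y)}{f(Z)}\le\sum_{k\in\mathbb Z}w_k\int_{F_k}h_k(z+\mu)\,dz\le\tfrac32\theta^2 .$$

By Markov's inequality,

$$\Pr\Bigl\{\sum_{k>T}w_kh_k(Y)\ge\theta f(Z)\Bigr\}\le\tfrac32\theta. \tag{14}$$

**Step 2: the weights are usually comparable.** Write $w[j,t]=\sum_{j\le k\le t}w_k$, and similarly for $\bar w$. Call an integer $t$ *regular* if

$$w[j,t]\le\bar w[j,t]/\theta\qquad\text{for all }-\infty\le j\le t.$$

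Each irregular $t$ is the right end of an interval whose $\bar w$-mass is less than $\theta$ times its $w$-mass. Any finite set of irregular integers is covered by disjoint intervals of this kind, chosen greedily from the right. Therefore

$$\Pr\{T\text{ is irregular}\}\le\theta. \tag{15}$$

If $t$ is regular, there are numbers $\gamma_{kj}\ge0$, indexed by $k\le j\le t$ with $j$ finite, such that

$$\sum_j\gamma_{kj}=w_k,\qquad\sum_k\gamma_{kj}\le\bar w_j/\theta. \tag{16}$$

To obtain them, lay intervals of lengths $w_t,w_{t-1},\dots,w_{-\infty}$ end to end, starting from zero. Do the same with the lengths $\bar w_t/\theta,\bar w_{t-1}/\theta,\dots$. Let $\gamma_{kj}$ be the length of the overlap between interval $k$ of the first row and interval $j$ of the second. Regularity says that interval $k$ is covered by those with $j\ge k$.

**Step 3: the slab covers the fine scales.** Condition on $(V,I)$, and suppose that $T=t$ is regular. For $z\in I$ and a finite $j\le t$, let $J$ be the dyadic interval of length $2^j$ that contains $z$, and let $3J$ be its concentric triple. Define

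$$X_j(z)=2^{-j}\int_{3J+\mu}f .$$

The function $X_j$ is constant on $J$. Comparing the intervals of integration gives

$$X_j(z)\le4h_{j+1}(z+\mu),\qquad \int_Jh_k(z+\mu)\,dz\le\int_JX_j\quad(k\le j). \tag{17}$$

Put $a=\theta^5V$, and define

$$G=\{z\in I:\psi_s(z+\mu)\le a\},\qquad G_j=\Bigl\{z\in I:\sum_{i=j}^t\bar w_iX_i(z)\le4a\Bigr\}.$$

By (17), $G\subset G_j$. Each $G_j$ is a union of dyadic intervals of length $2^j$. Also, $\sum_{j\le t}\bar w_jX_j1_{G_j}\le4a$ pointwise, because this sum runs down from $j=t$ and stops before it exceeds $4a$. Combining these facts with (16) and (17),

$$\int_G\sum_{k\le t}w_kh_k(z+\mu)\,dz\le\sum_{k,j}\gamma_{kj}\int_{G_j}X_j\le\frac1\theta\int_I\sum_{j\le t}\bar w_jX_j1_{G_j}\le4\theta^4V|I| .$$

So the part of $G$ on which $\sum_{k\le t}w_kh_k(z+\mu)\ge\theta V$ has length at most $4\theta^3|I|$. The point $Z$ is uniform on a subset of $I$ of length greater than $\theta^2|I|$. Consequently,

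$$\Pr\Bigl\{T\text{ regular},\ \psi_s(Y)\le\theta^5V,\ \sum_{k\le T}w_kh_k(Y)\ge\theta V\Bigr\}\le4\theta. \tag{18}$$

**Step 4: the tail bound.** Exclude the events in (14), (15) and (18), and also the event $V<\theta f(Z)$. Their total probability is less than $8\theta$.

Suppose that $(f*\pi)(Y)\ge4\theta f(Z)$. Then $\sum_kw_kh_k(Y)\ge2\theta f(Z)$, so the terms with $k\le T$ sum to more than $\theta f(Z)>\theta V$. It follows that $\psi_s(Y)>\theta^5V\ge\theta^6f(Z)$, and hence $\psi(Y)\ge\theta^7f(Z)$. Since $f(Z)=f_\mu(Y)$, this proves (13).

**Step 5: integration.** Let $\xi=\log_2(f_\mu(Y)/\psi(Y))$ and $\zeta=\log_2(f_\mu(Y)/(f*\pi)(Y))$. For $s\ge5$, (13) gives

$$\mathbb E(\xi-7s)_+\le7\sum_{i\ge s}\Pr\{\xi>7i\}\le7\sum_{i\ge s}\Pr\{\zeta>i-2\}+112\cdot2^{-s}\le7\,\mathbb E(\zeta-2)_++112\cdot2^{-s}.$$

By (6), $(\log2)\,\mathbb E(\zeta-2)_+\le d_\pi(\mu)$. Multiplying the display by $\log2$ and taking the infimum over $\pi$ yields (10). □
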